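\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{O}^{n\times\ell}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Hs}{\mathcal{H}_*}
\newcommand{\F}{{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The block Lanczos method for quadratic minimization with orthogonality constraints attains the conjugate gradient rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Wu proposed a block Lanczos method for quadratic minimization problems with orthogonality constraints (QMPO). Their analysis assumes that the Hessian of the Lagrangian at a minimizer is nonsingular. When this Hessian is indefinite with condition number $\varkappa_*$, their bound requires in general order $\varkappa_*\log(1/\varepsilon)$ steps to bring the Krylov subspace within $\varepsilon$ of the minimizer. We prove that the same method needs only $O(\varkappa_*+\sqrt{\varkappa_*}\log(1/\varepsilon))$ steps, for any number of rows and columns. More precisely, the distance is bounded by a geometric sequence with the conjugate gradient factor, delayed by $O(\varkappa_*)$ steps. Worst-case examples show that both the factor and the order of the delay are optimal. For problems with few columns the delay is shorter, and we determine it up to a logarithmic factor. We also replace nonsingularity by a weaker controllability condition, as Feng and Wu asked, and bound the KKT error without a definiteness or uniqueness assumption.
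\end{abstract}

\section{Introduction}
The subject of this paper is the quadratic minimization problem with orthogonality constraints (QMPO)
\begin{equation}\label{qmpo}
\min_{U\in\St}\big\{f(U):=\tr(U^THU)+2\tr(U^TG)\big\},\qquad n>\ell>1,
\end{equation}
with data $H=H^T\in\R^{n\times n}$ and $G\in\R^{n\times\ell}$. Here $\St$ is the set of $n\times\ell$ matrices with orthonormal columns. Examples include the unbalanced Procrustes problem, orthogonal least squares regression and subproblems of graph clustering; see \cite{FW} and its references. We use the following known optimality conditions.

\begin{theorem}[{\cite{CT,EP}; see \cite[Proposition 2.4]{CCH} for this form}]\label{thm:kkt}
Let $U_*$ be a local minimizer of \eqref{qmpo}. Then
\begin{equation}\label{kkt}
HU_*+U_*\Lambda_*=-G
\end{equation}
for a symmetric $\Lambda_*\in\R^{\ell\times\ell}$, whose eigenvalues we denote by $\gamma_1\ge\dots\ge\gamma_\ell$, and
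\begin{equation}\label{soc}
y^T(H+\gamma_\ell I)y\ge0\qquad\text{whenever }U_*^Ty=0 .
\end{equation}
\end{theorem}

For $\ell=1$, \eqref{qmpo} becomes the trust-region subproblem on the sphere. There $H+\gamma_1I$ is positive semidefinite at a global minimizer, and outside the hard case the Lanczos method \cite{GLRT} converges at the conjugate gradient (CG) rate \cite{CD,ZSL}. For $\ell>1$ the matrices $H+\gamma_iI$ can be indefinite even at a global minimizer. Methods for this case include the generalized power iteration \cite{NZL}, an eigenvalue-based iteration \cite{ZYSY} and sequential subspace methods \cite{CCH}.

Feng and Wu \cite{FW} minimize $f$ over the block Krylov subspace $\K_k$ generated by $H$ and $G$. All their convergence rates come from a bound on the Frobenius distance $\epsilon_k$ from a global minimizer $U_*$ to $\K_k$. They assume that
\[
\Hs:=(I_\ell\otimes H)+(\Lambda_*\otimes I_n)
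\]
is nonsingular, and their main theorem \cite[Theorem 3.4]{FW} is\footnote{The right-hand side is printed in \cite{FW} with $k+1$ in place of $k$. We have shifted the index because $\K_k$ involves powers of $H$ only up to $k-1$. This does not affect the comparison.}
\begin{equation}\label{fw}
\epsilon_k\le2\Bigg[\sum_{i\in\mathcal I}\Big(\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1}\Big)^{2k}
+\sum_{i\in\mathcal J}\Big(\frac{\sqrt{\phi_i}-1}{\sqrt{\phi_i}+1}\Big)^{k-2}\Bigg]^{1/2}.
\end{equation}
For $i\in\mathcal I$, the matrix $H+\gamma_iI$ is positive definite with condition number $\kappa_i$. For $i\in\mathcal J$ it is indefinite, its spectrum is enclosed in two intervals $[-a_i,-c_i]$ and $[d_i,b_i]$ of equal length, and $\phi_i=a_ib_i/(c_id_i)$. Let $\varkappa_*$ be the condition number of $\Hs$. Since $\phi_i$ can be of order $\varkappa_*^2$, the bound \eqref{fw} needs in general order $\varkappa_*\log(1/\varepsilon)$ steps to give $\epsilon_k\le\sqrt\ell\,\varepsilon$. We know of no better published bound for this method. Weakening the nonsingularity assumption is posed as a problem in \cite[Section 5]{FW}.

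For general symmetric indefinite linear systems, order $\varkappa_*\log(1/\varepsilon)$ matrix--vector products are necessary \cite{DEM,Sh}. An improvement must therefore use the fact that $U_*$ is a minimizer. By \eqref{soc}, each $H+\gamma_iI$ has at most $\ell$ negative eigenvalues. The classical treatment of outliers \cite{AL} would then give the CG factor after order $\ell\sqrt{\varkappa_*}\log\varkappa_*$ steps. That delay grows linearly with $\ell$, and the argument still needs nonsingularity. We prove the following results for the unmodified, deterministic method.
\begin{itemize}
\item The spectral-norm distance from $U_*$ to $\K_k$ is at most $\varepsilon$ after $O(\varkappa_*+\sqrt{\varkappa_*}\log(1/\varepsilon))$ steps, uniformly in $n$ and $\ell$. It obeys a bound with the CG factor after a delay of $O(\varkappa_*)$ steps. For $\ell<\varkappa_*$, the first term of the step count improves to $\sqrt{\varkappa_*\ell\log(e\varkappa_*/\ell)}$ (Theorem~\ref{thm:main}).
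\item These step counts hold with $\varkappa_*$ replaced by a number $\kappa\le2\varkappa_*$ that can be finite when $\Hs$ is singular. After restriction to an invariant subspace, they cover every instance on which the method reaches the global minimum (Corollary~\ref{cor:all}).
\item The factor is optimal, and so is the order $\varkappa_*+\sqrt{\varkappa_*}\log(1/\varepsilon)$. For each given $\ell$, a delay of order $\sqrt{\varkappa_*\min\{\ell,\varkappa_*\}}$ can occur (Section~\ref{sec:lower}).
\end{itemize}

Section~\ref{sec:method} recalls the method, Section~\ref{sec:conv} proves the upper bounds, Section~\ref{sec:lower} gives the worst-case examples, and Section~\ref{sec:end} concludes. We write $\Ran(E)$ for the range of $E$, $\|\cdot\|$ for the Euclidean and spectral norms, and $[A,B]=AB-BA$. The eigenvalues of $H$ are $\mu_1\ge\dots\ge\mu_n$, and $L=\mu_1-\mu_n$. We assume $L>0$, since otherwise one singular value decomposition solves \eqref{qmpo}. The letters $c$ and $C$ denote positive absolute constants.

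\section{The block Lanczos method for the QMPO}\label{sec:method}
Let $V_1\in\St$ be the orthonormal factor of a thin QR decomposition of $G$, and put
\[
\K_0=\{0\},\qquad \K_k=\Ran\big([V_1,HV_1,\dots,H^{k-1}V_1]\big).
\]
The method of \cite{FW} builds an orthonormal basis of $\K_k$ by the block Lanczos process and returns
\begin{equation}\label{uk}
U_k\in\arg\min\{f(U):U\in\St,\ \Ran(U)\subseteq\K_k\}.
\end{equation}
As in the analysis of \cite{FW}, arithmetic is exact and the reduced problem \eqref{uk} is solved globally. Linearly dependent Lanczos vectors, if any, are discarded. The first-order condition for \eqref{uk} gives a symmetric $\Lambda_k$ such that the columns of the KKT residual
\[
R_k=HU_k+U_k\Lambda_k+G
\]
are orthogonal to $\K_k$.

Let $Q_k$ be the orthogonal projector onto $\K_k^\perp$. We call $\V_j=\K_j\cap\K_{j-1}^\perp$ the $j$th \emph{block}; it may be trivial, and $\V_0=\{0\}$. The Lanczos recurrence says that
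\begin{equation}\label{tri}
H\V_j\subseteq\V_{j-1}\oplus\V_j\oplus\V_{j+1}.
\end{equation}
A \emph{$d$-segment} with center $j\ge d$ is the sum $\V_{j-d+1}\oplus\dots\oplus\V_{j+d}$ of $2d$ consecutive blocks. Segments are \emph{disjoint} if they share no block index.

Finally, suppose that $\Ran(HY-Y\Omega)\subseteq\K_{a+1}$ for some matrices $Y,\Omega$. From the identity $H^mY-Y\Omega^m=\sum_{i=0}^{m-1}H^i(HY-Y\Omega)\Omega^{m-1-i}$ we get
\begin{equation}\label{shift}
Q_{a+m}\,q(H)Y=Q_{a+m}Y\,q(\Omega)\qquad\text{for every polynomial $q$ with }\deg q\le m .
\end{equation}

\section{Convergence analysis}\label{sec:conv}
We begin with three lemmas that do not involve optimality. The first turns columnwise lower bounds into a spectral-norm bound with no loss in the number of columns. For $\mathcal S=\R^n$ it is due, with a better constant, to Bhatia, Davis and McIntosh \cite{BDM}. The proof adapts the frequency localization used in observability theory \cite{Mi,RTTT}.

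\begin{lemma}\label{lem:syl}
Let $\mathcal S\subseteq\R^n$ be a subspace, $\Omega$ a symmetric matrix and $s>0$. Suppose that
\begin{equation}\label{haut}
\|(H-\omega I)x\|\ge s\|x\|\qquad\text{for all $x\in\mathcal S$ and all eigenvalues $\omega$ of $\Omega$.}
\end{equation}
Then $\|X\|\le(16/s)\|HX-X\Omega\|$ whenever $\Ran(X)\subseteq\mathcal S$.
\end{lemma}

\begin{proof}
Normalize $\|X\|=1$, and put $E=HX-X\Omega$, $\zeta=\|E\|$ and $M=X^TX$. Since $X^THX=M\Omega+X^TE$ is symmetric, $\|[M,\Omega]\|\le2\zeta$. Take a unit vector $z$ with $Mz=z$. The real function $g(\xi)=z^Te^{\mathrm i\xi\Omega}Me^{-\mathrm i\xi\Omega}z$ satisfies $g(0)=1$ and $|g'|\le2\zeta$.

Let $h=s/4$. Define $\chi(t)=h^{-1/2}\cos(\pi t/(2h))$ for $|t|\le h$, and $\chi(t)=0$ otherwise. With the unitary Fourier transform, $|\hat\chi|^2$ is a probability density, and
\[
\int|\xi|\,|\hat\chi(\xi)|^2d\xi\le\|\chi'\|_{L^2}=\frac{\pi}{2h},\qquad
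\int\chi(\omega-t)\chi(\omega'-t)\,dt=\int e^{\mathrm i\xi(\omega-\omega')}|\hat\chi(\xi)|^2d\xi .
\]
Set $z_t=\chi(\Omega-tI)z$. Expanding in eigenvectors of $\Omega$ gives $\int\|z_t\|^2dt=1$ and
\[
\int\|Xz_t\|^2dt=\int g(\xi)|\hat\chi(\xi)|^2d\xi\ge1-\frac{\pi\zeta}{h}.
\]
If $z_t\ne0$, then $t$ is within $h$ of an eigenvalue of $\Omega$, so \eqref{haut} yields
\[
3h\|Xz_t\|\le\|(H-tI)Xz_t\|=\|X(\Omega-tI)z_t+Ez_t\|\le(h+\zeta)\|z_t\|.
\]
Hence $1\le\pi\zeta/h+(h+\zeta)^2/(3h)^2$. For $\zeta\le h/4$ the right-hand side is at most $\pi/4+25/144<1$. Thus $\zeta>h/4=s/16$.
\end{proof}

The second lemma records properties of the Fej\'er kernel.

\begin{lemma}\label{lem:fejer}
For each integer $d\ge1$ there is a polynomial $p$ of degree $d-1$ such that $|p(t)|\le1$ and $|tp(t)|\le L/d^2$ on $[0,L]$, and $p(t)\ge2/3$ for all $t\le L/d^2$.
\end{lemma}

\begin{proof}
Define $p$ by $p(L\sin^2\alpha)=\sin^2(d\alpha)/(d\sin\alpha)^2$. The first two bounds are immediate. Moreover $p(t)=\prod_{j=1}^{d-1}(1-t/t_j)$ with $t_j=L\sin^2(j\pi/d)$, and $\sum_j1/t_j=(d^2-1)/(3L)$. So $p(t)\ge1$ for $t\le0$, and $p(t)\ge1-\sum_jt/t_j\ge2/3$ for $0\le t\le L/d^2$.
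\end{proof}

The third lemma is the main tool. It derives decay along the Lanczos blocks from a commutator estimate, in the spirit of Combes and Thomas \cite{CoT}. It needs lower bounds on $H$ only on some segments, and none between them.

\begin{lemma}\label{lem:key}
Let $\Omega\preccurlyeq\tau I$ be symmetric, let $\Ran(HY-Y\Omega)\subseteq\K_1$, and let $0\le a<b$. Assume \eqref{haut} with $\mathcal S=\K_{a+1}^\perp$. Suppose that the blocks $a+1,\dots,b$ contain $m\ge1$ disjoint $d$-segments, on each of which
\begin{equation}\label{good}
x^THx\ge(\tau-L/d^2)\|x\|^2 .
\end{equation}
Then
\[
\|Q_bY\|\le\frac{36L}{s\,m\,d^2}\,\|Q_aY\| .
\]
\end{lemma}

\begin{proof}
Let $j_1,\dots,j_m$ be the centers, so that $a+d\le j_i\le b-d$. With $p$ from Lemma~\ref{lem:fejer}, put
\[
\beta=\max\{\mu_n,\tau-L/d^2\},\qquad P=p(H-\beta I),\qquad
\Psi=\frac1m\sum_{i=1}^mPQ_{j_i}P,\qquad X=\Psi Y .
\]
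Since $P\K_{a+1}\subseteq\K_{a+d}\subseteq\K_{j_i}$, the symmetric matrix $\Psi$ vanishes on $\K_{a+1}$. Therefore
\begin{equation}\label{key1}
\Ran(X)\subseteq\K_{a+1}^\perp,\qquad HX-X\Omega=[H,\Psi]Y+\Psi(HY-Y\Omega)=[H,\Psi]Y .
\end{equation}

Fix one segment, with center $j$ and orthogonal projector $\Pi$. The matrix $T=\Pi(H-\beta I)\Pi$ satisfies $0\preccurlyeq T\preccurlyeq LI$ by \eqref{good} and the choice of $\beta$. The skew-symmetric matrix
\[
F=[H,Q_j]=(I-Q_j)HQ_j-Q_jH(I-Q_j)
\]
has range in $\V_j\oplus\V_{j+1}$. As $\Pi$ commutes with $Q_j$, we have $F=\Pi F\Pi=[T,Q_j]$. By \eqref{tri}, a vector of $\V_j\oplus\V_{j+1}$ stays in the segment under $d-1$ multiplications by $H-\beta I$. Hence $PF=p(T)F$ and, by transposition, $FP=Fp(T)$. It follows that
\[
[H,PQ_jP]=PFP=p(T)\,[T,Q_j-\tfrac12I]\,p(T).
\]
This matrix is skew-symmetric, has range in the segment, and has norm at most $\|Tp(T)\|\,\|p(T)\|\le L/d^2$. The $m$ segments are orthogonal to each other and to $\K_a$. Consequently $\|[H,\Psi]Y\|\le L\|Q_aY\|/(md^2)$, and \eqref{key1} with Lemma~\ref{lem:syl} gives
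\[
\|X\|\le\frac{16L}{s\,m\,d^2}\|Q_aY\| .
\]

Next, $P\K_{j_i}\subseteq\K_b$, so $Q_bPQ_{j_i}=Q_bP$. Using \eqref{shift} and $2d-2\le b$, we obtain
\[
Q_bX=Q_bP^2Y=Q_bY\,p(\Omega-\beta I)^2 .
\]
Since $\Omega-\beta I\preccurlyeq(L/d^2)I$, Lemma~\ref{lem:fejer} gives $\|Q_bY\|\le\frac94\|X\|$, which proves the claim.
\end{proof}

We now return to \eqref{qmpo}. Fix a global minimizer $U_*$, which need not be unique, and put
\[
\Theta=-\Lambda_*,\qquad\theta=\lambda_{\max}(\Theta)=-\gamma_\ell,\qquad
\eta_k=\|Q_kU_*\|,\qquad\epsilon_k=\|Q_kU_*\|_\F\le\sqrt\ell\,\eta_k .
\]
In place of the nonsingularity of $\Hs$, we assume that
\begin{equation}\label{asp}
\sigma:=\min_{1\le i\le\ell}\ \min_{x\perp\K_1,\ \|x\|=1}\|(H+\gamma_iI)x\|>0 .
\end{equation}
This says that no eigenvector of $H$ with eigenvalue $-\gamma_i$ is orthogonal to $V_1$. It is the Hautus controllability test \cite{Ha} for the pair $(H,V_1)$, imposed only at the points $-\gamma_i$. Define
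\[
\kappa=\max\Big\{1,\frac L\sigma\Big\},\qquad
\Delta(\kappa,\ell)=\begin{cases}\sqrt{\kappa\ell\log(e\kappa/\ell)},&\ell<\kappa,\\ \kappa,&\ell\ge\kappa,\end{cases}
\]
and note that $\sqrt\kappa\le\Delta(\kappa,\ell)\le\kappa$. Let $\mu_+$ be the smallest eigenvalue of $H$ exceeding $\theta+\sigma/2$, and set
\[
\kappa_+=\frac{\mu_1-\theta}{\mu_+-\theta}\le1+2\kappa,\qquad\rho=\frac{\sqrt{\kappa_+}-1}{\sqrt{\kappa_+}+1}.
\]
If there is no such eigenvalue, set $\kappa_+=1$ and $\rho=0$.

The eigenvalues of $\Hs$ are the numbers $\mu_j+\gamma_i$. Thus $\sigma\ge\min_{i,j}|\mu_j+\gamma_i|$ and $L\le2\|\Hs\|$. If $\Hs$ is nonsingular, then \eqref{asp} holds and
\begin{equation}\label{cmp}
\kappa\le2\varkappa_*,\qquad\kappa_+\le\varkappa_* .
\end{equation}

Optimality enters through the next lemma. Part (i) limits the number of segments on which $H-\theta I$ has negative curvature. Part (ii) shows that the negative curvature left outside the Krylov subspace shrinks like the square of the current error.

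\begin{lemma}\label{lem:curv}
\leavevmode
\begin{itemize}
\item[(i)] In a family of disjoint segments, at most $2\ell$ contain a vector $x$ with $x^THx<\theta\|x\|^2$.
\item[(ii)] If $a\ge0$ and $y\perp\K_{a+1}$ is a unit vector, then $y^THy\ge\theta-L\min\{1,3\eta_a^2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $A=H-\theta I$.

(i) Suppose there are $2\ell+1$ such segments, and keep every other one. The $\ell+1$ retained segments are pairwise nonadjacent, so they are $A$-orthogonal by \eqref{tri}. Then $A$ is negative definite on a subspace of dimension $\ell+1$. That subspace contains a nonzero vector orthogonal to $\Ran(U_*)$, contradicting \eqref{soc}.

(ii) Since $n>\ell$, \eqref{soc} gives $\theta\le\mu_1$. Hence $y^THy\ge\mu_n\ge\theta-L$. If $\theta\le\mu_n$, there is nothing more to prove. Otherwise $\|A\|\le L$. Both $y$ and $Ay$ are orthogonal to $\K_a$, so $w=U_*^Ty$ satisfies $\|w\|\le\eta_a$, and $\|U_*^TAy\|\le L\eta_a$. By \eqref{soc},
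\[
0\le(y-U_*w)^TA(y-U_*w)\le y^TAy+2L\eta_a^2+L\eta_a^2 .\qedhere
\]
\end{proof}

$\bullet$ First, we bound the distance from $U_*$ to $\K_k$. This is the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{asp}. There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] For $0<\varepsilon<1$, we have $\eta_k\le\varepsilon$, and hence $\epsilon_k\le\sqrt\ell\,\varepsilon$, whenever
\[
k\ge C\Big(\Delta(\kappa,\ell)+\sqrt\kappa\,\log\frac1\varepsilon\Big).
\]
In particular, $k\ge C(\kappa+\sqrt\kappa\log(1/\varepsilon))$ suffices for all $n$ and $\ell$.
\item[(ii)] There is an integer $k_0\le C\big(\Delta(\kappa,\ell)+\sqrt\kappa\log\kappa\big)\le2C\kappa$ such that
\begin{equation}\label{cg}
\eta_k\le5\Big(\frac{\sqrt{\kappa_+}-1}{\sqrt{\kappa_+}+1}\Big)^{k-k_0}\qquad\text{for all }k>k_0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
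(i) The sequence $\eta_k$ is nonincreasing. Let $k(j)=\min\{k\ge0:\eta_k\le2^{-j}\}$, so that $k(0)=0$. We use Lemma~\ref{lem:key} with $Y=U_*$, $\Omega=\Theta$, $\tau=\theta$ and $s=\sigma$, as \eqref{kkt} and \eqref{asp} permit. It shows that $\eta_b\le\eta_a/2$ if the blocks $a+1,\dots,b$ contain
\[
m_d=\lceil72\kappa/d^2\rceil
\]
disjoint $d$-segments satisfying \eqref{good}.

\emph{Step 1: a bound independent of $\ell$.} Suppose $\eta_a\le2^{-j}$. Let $D=\lceil\sqrt{72\kappa}\,\rceil\le9.5\sqrt\kappa$ and $d=\min\{\lceil2^{j-1}\rceil,D\}$. Then $\min\{1,3\eta_a^2\}\le d^{-2}$. By Lemma~\ref{lem:curv}(ii), every $d$-segment beyond block $a+1$ satisfies \eqref{good}. So $\eta_b\le2^{-j-1}$ for $b=a+1+2dm_d$.

If $d=D$, then $m_d=1$. Otherwise $d\ge2^{j-1}$ and $2dm_d\le2D+144\kappa/d$. In both cases $b-a\le20\sqrt\kappa+288\kappa2^{-j}$. Summing over successive halvings gives
\begin{equation}\label{step1}
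k(J)\le k(j)+576\,\kappa\,2^{-j}+20\sqrt\kappa\,(J-j),\qquad0\le j\le J .
\end{equation}
In particular, $k(J)\le576\kappa+20\sqrt\kappa\,J$.

\emph{Step 2: a faster start when $\ell<\kappa$.} For $j\ge1$ let $x=\sqrt{\kappa j/(\ell+j)}$ and $d=\lceil x\rceil$. Since $x\ge1/2$, we have $x\le d\le2x$. Divide the first $2d(2\ell+jm_d)$ blocks into consecutive $d$-segments. By Lemma~\ref{lem:curv}(i), at least $jm_d$ of them satisfy \eqref{good}. Taking these in order, in groups of $m_d$, halves the error $j$ times. Thus
\begin{equation}\label{step2}
k(j)\le4d(\ell+j)+\frac{144\kappa j}{d}\le152\sqrt{\kappa j(\ell+j)}\le152\big(\sqrt{\kappa\ell j}+\sqrt\kappa\,j\big).
\end{equation}

\emph{Step 3: combination.} For $\ell<\kappa$ let $j_0=\lceil\frac12\log_2(\kappa/\ell)\rceil$. Then $1\le j_0\le\log(e\kappa/\ell)$ and $\kappa2^{-j_0}\le\sqrt{\kappa\ell}$. If $J\le j_0$, use \eqref{step2} with $j=J$. If $J>j_0$, use \eqref{step1} and \eqref{step2} with $j=j_0$. Either way,
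\[
k(J)\le728\,\Delta(\kappa,\ell)+152\sqrt\kappa\,J .
\]
By Step 1 this also holds for $\ell\ge\kappa$. Taking $J=\lceil\log_2(1/\varepsilon)\rceil$ proves (i).

(ii) Let the columns of $W$ be an orthonormal basis of eigenvectors of $H$ for all eigenvalues at most $\tau:=\min\{\theta+\sigma/2,\mu_1\}$, and write $HW=W\Omega$. Suppose first that there are such eigenvalues.

\emph{Step 4: the Krylov subspace captures $W$.} By (i), $\eta_a\le1/(4\sqrt\kappa)$ for some $a=O(\Delta(\kappa,\ell)+\sqrt\kappa\log\kappa)$. Lemma~\ref{lem:curv}(ii) then gives
\begin{equation}\label{tail}
y^THy\ge(\theta-\sigma/4)\|y\|^2\qquad\text{for }y\perp\K_{a+1}.
\end{equation}
Condition \eqref{haut} holds for $\Omega$ with $\mathcal S=\K_{a+1}^\perp$ and $s=\sigma/4$. For an eigenvalue $\omega\le\theta-\sigma/2$ this follows from \eqref{tail}. For $|\omega-\theta|\le\sigma/2$ it follows from \eqref{asp} with $i=\ell$.

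Take $d=\lfloor\sqrt\kappa\rfloor\ge\sqrt\kappa/2$. Every $d$-segment beyond block $a+1$ satisfies \eqref{good}. Indeed, if $d=1$ then $\tau-L\le\mu_n$, and if $d>1$ then $L/d^2\ge\sigma$ and \eqref{tail} applies. Lemma~\ref{lem:key} with $Y=W$ and $m=1152$ now gives
\[
\|Q_{k_0}W\|\le\tfrac12,\qquad k_0=a+1+2md .
\]

\emph{Step 5: elimination of $W$.} We proceed as in the classical analysis of the block Lanczos eigenvalue method \cite{Sa}. The matrix $B=W^T(I-Q_{k_0})W$ satisfies $B\succcurlyeq\frac34I$. Put
\[
Y=U_*-(I-Q_{k_0})WB^{-1}W^TU_* .
\]
Then
\begin{equation}\label{Yprop}
W^TY=0,\quad\|Y\|\le1+\tfrac2{\sqrt3}<\tfrac52,\quad\Ran(Y-U_*)\subseteq\K_{k_0},\quad\Ran(HY-Y\Theta)\subseteq\K_{k_0+1}.
\end{equation}
If $W$ has no columns, \eqref{Yprop} holds with $Y=U_*$ and $k_0=0$. If $W$ is square, then $Y=0$ and $\eta_{k_0}=0$.

In all remaining cases $\Ran(Y)$ lies in the spectral subspace of $H$ for $[\mu_+,\mu_1]$. Let $q$ be the Chebyshev polynomial of degree $k-k_0$ for this interval, normalized by $q(\theta)=1$. If the interval is a point, take a power of $\mu_1-t$ instead. Then $|q|\le2\rho^{k-k_0}$ on $[\mu_+,\mu_1]$ and $q\ge1$ on $(-\infty,\theta]$. By \eqref{shift} and \eqref{Yprop},
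\[
Q_kU_*=Q_kY=Q_k\,q(H)\,Y\,q(\Theta)^{-1},
\]
and taking norms gives \eqref{cg}.
\end{proof}

\begin{remark}
Suppose that $\Hs$ is nonsingular and indefinite. Then $\ell\in\mathcal J$ and $\phi_\ell\ge b_\ell/d_\ell\ge\kappa_+$. The $\ell$th term of \eqref{fw} contributes the factor $\big((\sqrt{\phi_\ell}-1)/(\sqrt{\phi_\ell}+1)\big)^{1/2}$ per step, so $\rho$ is always at most the square of the factor in \eqref{fw}. When $\phi_\ell$ is of order $\varkappa_*^2$, the improvement is from $1-O(1/\varkappa_*)$ to at most $1-1/\sqrt{\varkappa_*}$. Our constants are not optimized, and \eqref{fw} can be numerically smaller for small $k$.
\end{remark}

\begin{remark}
Condition \eqref{asp} is strictly weaker than nonsingularity. For $H=\diag(0,1,2)$ and $G=-[e_1,e_2]$ we have $U_*=[e_1,e_2]$ and $\Lambda_*=\diag(1,0)$, so $\Hs$ is singular while $\sigma=2$. Some condition is needed to reach the global minimum: for $H=\diag(0,0,-3)$ and the same $G$, we have $f(U_k)=-4$ for all $k$, whereas $f([e_1,e_3])=-5$.
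\end{remark}

$\bullet$ Second, we describe what holds with no assumption. Let $\K_\infty=\bigcup_k\K_k$. If $\K_\infty=\K_1$, the method ends after one step, so we exclude this case.

\begin{corollary}\label{cor:all}
Let $\widehat U$ minimize $f$ among the $U\in\St$ with $\Ran(U)\subseteq\K_\infty$. Then \eqref{asp} and the conclusions of Theorem~\ref{thm:main} hold for $\widehat U$, with all parameters computed from the restriction of $H$ to $\K_\infty$. Moreover, $f(U_k)$ converges to the minimum of \eqref{qmpo} if and only if $\widehat U$ is a global minimizer of \eqref{qmpo}.
\end{corollary}

\begin{proof}
The subspace $\K_\infty$ is invariant under $H$ and contains $\Ran(G)$. The restricted problem is therefore a QMPO with the same Krylov subspaces, and $\widehat U$ is a global minimizer of it. An eigenvector of $H$ orthogonal to $\K_1$ is orthogonal to $\K_\infty$, so it cannot lie in $\K_\infty$. This gives \eqref{asp} for the restricted problem. The last statement holds because $\K_k=\K_\infty$ for large $k$.
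\end{proof}

$\bullet$ Third, we pass to the objective value and the KKT error. Inequality \eqref{obj} below is \cite[Theorem 3.5]{FW}; we include its short proof to show that nonsingularity plays no role. In \cite[Theorems 3.7 and 3.8]{FW}, the KKT error is bounded in terms of $\epsilon_k$ only when $\Hs\succ0$ or $f$ grows quadratically away from a unique minimizer. Inequality \eqref{res} needs neither.

\begin{theorem}\label{thm:obj}
Let $\nu=L+\|G\|$. If $\eta_k<1$, then
\begin{align}
0\le f(U_k)-f(U_*)&\le2(\mu_1+\gamma_1)\epsilon_k^2,\label{obj}\\
\|R_k\|_\F&\le2\nu\epsilon_k .\label{res}
\end{align}
Hence, for $k$ as in Theorem~\ref{thm:main}(i), $f(U_k)-f(U_*)\le2\ell(\mu_1+\gamma_1)\varepsilon^2$ and $\|R_k\|_\F\le2\nu\sqrt\ell\,\varepsilon$.
\end{theorem}

\begin{proof}
Let $U,U'\in\St$, $X=U'-U$, and let $\Lambda$ be symmetric. Since $U^TX+X^TU=-X^TX$,
\begin{equation}\label{expand}
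f(U')-f(U)=2\tr\big(X^T(HU+U\Lambda+G)\big)+\tr(X^THX)+\tr(X\Lambda X^T).
\end{equation}
Take the polar decomposition $(I-Q_k)U_*=\widetilde US$, where $0\prec S\preccurlyeq I$. Then $\widetilde U$ is feasible for \eqref{uk}, and
\[
\|\widetilde U-U_*\|_\F^2=2\tr(I-S)\le2\tr(I-S^2)=2\epsilon_k^2 .
\]
As $\mu_1+\gamma_1\ge0$ by \eqref{soc}, identity \eqref{expand} with $(U,U',\Lambda)=(U_*,\widetilde U,\Lambda_*)$ gives \eqref{obj}.

From $\Lambda_k=-U_k^THU_k-U_k^TG$ we get $\mu_1+\lambda_{\max}(\Lambda_k)\le\nu$. Likewise $\mu_1+\gamma_1\le\nu$. Since $U_k^TR_k=0$, \eqref{expand} gives
\[
f(U')-f(U_k)\le2\nu\ell-2\tr\big(U'^T(\nu U_k-R_k)\big)\qquad\text{for all }U'\in\St .
\]
Let $U'$ be the orthonormal polar factor of $\nu U_k-R_k$. The singular values $s_i$ of $R_k=Q_k(H-\mu_nI)U_k$ are at most $\nu$, so
\[
f(U_k)-f(U_*)\ge f(U_k)-f(U')\ge2\sum_{i=1}^\ell\Big(\sqrt{\nu^2+s_i^2}-\nu\Big)\ge\frac{\|R_k\|_\F^2}{2\nu}.
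\]
Together with \eqref{obj}, this proves \eqref{res}.
\end{proof}

\begin{remark}
If $f(U)-f(U_*)\ge\delta\|U-U_*\|_\F^2$ on $\St$ for some $\delta>0$, then \eqref{obj} gives $\|U_k-U_*\|_\F\le\sqrt{2(\mu_1+\gamma_1)/\delta}\,\epsilon_k$. The bound $\|\Lambda_k-\Lambda_*\|_\F\le\|\Hs\|\,\|U_k-U_*\|_\F$ of \cite[Theorem 3.8(i)]{FW} does not use nonsingularity either. So under the growth condition of \cite{FW}, the solution and the multiplier inherit the new rates.
\end{remark}

\section{Worst-case examples}\label{sec:lower}
The examples in this section satisfy the nonsingularity assumption of \cite{FW} and involve no breakdown of the Lanczos process up to the step considered. Call an instance of \eqref{qmpo} \emph{$\varkappa$-regular} if $G$ has full column rank, the global minimizer is unique, $\Hs$ is nonsingular with $\varkappa_*\le\varkappa$, and
\[
f(U_k)-f(U_*)\ge\|\Hs\|\,\eta_k^2/\varkappa\qquad\text{for all }k\ge1 .
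\]
On such instances, a lower bound on $\eta_k$ is also a lower bound on the objective error.

We need a variant of the classical construction of worst-case weights for CG \cite{Gr}. Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k\ge1$ for an interval $[x_0,x_k]$, with maximum modulus $1$ there. Let $x_0<\dots<x_k$ be its extreme points, and put $\Xi=\diag(x_0,\dots,x_k)$.

\begin{lemma}\label{lem:weights}
Let $t_0<x_0$ and $1\le r\le k+1$, and put $\mathcal Dq=\sum_{j=0}^{r-1}(-1)^j\binom{r-1}{j}q(t_0-j)$. There is a unit vector $u\in\R^{k+1}$ with no zero entry such that
\[
|\mathcal Dq|\le|\mathcal D\mathcal T_k|\,\|q(\Xi)u\|\qquad\text{whenever }\deg q\le k .
\]
\end{lemma}

\begin{proof}
Let $l_0,\dots,l_k$ be the Lagrange polynomials for the nodes $x_i$, and let $\alpha_i=\mathcal Dl_i$. By the mean value theorem for finite differences, $\alpha_i=l_i^{(r-1)}(\xi_i)$ for some $\xi_i\le t_0$. All zeros of $l_i^{(r-1)}$ lie in $[x_0,x_k]$, and the leading coefficients of the $l_i$ alternate in sign. So the $\alpha_i$ are nonzero and alternate in sign, and $\sum_i|\alpha_i|=|\mathcal D\mathcal T_k|$. Take $u_i^2=|\alpha_i|/|\mathcal D\mathcal T_k|$ and apply the Cauchy--Schwarz inequality to $\mathcal Dq=\sum_i\alpha_iq(x_i)$.
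\end{proof}

\subsection{The convergence factor}
The first example is the classical worst case for CG, written as a QMPO.

\begin{theorem}\label{thm:factor}
For all $\ell\ge2$, $\varkappa>1$ and $k\ge1$ there is a $\varkappa$-regular instance with $\dim\K_k=k\ell$ and
\[
\eta_k\ge\Big(\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}\Big)^k .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:weights} on $[1,\varkappa]$ with $r=1$ and $t_0=0$. Set $H=I_\ell\otimes\Xi$, $U_*=I_\ell\otimes u$ and $G=-HU_*$. Then $\Lambda_*=0$, $\|\Hs\|=\varkappa_*=\varkappa$, and $f(U)-f(U_*)\ge\|U-U_*\|_\F^2$ by \eqref{expand}. So the instance is $\varkappa$-regular. The nodes are distinct and $\Xi u$ has no zero entry, so $\dim\K_k=k\ell$. Finally,
\[
\eta_k=\min_{\deg q\le k,\ q(0)=1}\|q(\Xi)u\|\ge\frac1{|\mathcal T_k(0)|}\ge\Big(\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}\Big)^k .\qedhere
\]
\end{proof}

\subsection{The delay}
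The second example shows that the method can stagnate far longer than the $O(\sqrt{\varkappa_*})$ steps possible when $\Hs\succ0$.

\begin{theorem}\label{thm:delay}
Let $\ell\ge2$ and $\varkappa\ge1024$, and put $r=\min\{\ell,\lfloor\varkappa/512\rfloor\}$ and $k=\lfloor\sqrt{\varkappa r/512}\rfloor$. There is a $\varkappa$-regular instance with $\dim\K_k=k\ell$ and $\eta_k\ge1/6$.
\end{theorem}

\begin{proof}
Put $K=\varkappa/8$, so that $2\le r\le k\le\sqrt{Kr}/8$. Apply Lemma~\ref{lem:weights} on $[0,K]$ with $t_0=-1$. The zeros of $\mathcal T_k$ are positive, so for complex $z$ with $|z|\le4r$,
\[
|\mathcal T_k(z)|\le|\mathcal T_k(-4r)|=\cosh\big(2k\operatorname{arcsinh}\sqrt{4r/K}\big)\le e^{r/2}.
\]
We have $\mathcal D\mathcal T_k=\mathcal T_k^{(r-1)}(\xi)$ for some $\xi\in[-r,-1]$. Cauchy's estimate on the circle of radius $3r$ about $\xi$ gives $|\mathcal D\mathcal T_k|\le(r-1)!\,(3r)^{1-r}e^{r/2}\le1$. Therefore
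\begin{equation}\label{fd}
|\mathcal Dq|\le\|q(\Xi)u\|\qquad\text{whenever }\deg q\le k .
\end{equation}

\emph{Construction.} For $0\le h\le r$, define $a^{(h)}\in\R^h$ with positive entries by
\[
\prod_{j=1}^h\frac{t+j-1/2}{t+j}=1-\sum_{j=1}^h\frac{(a^{(h)}_j)^2}{t+j}.
\]
This is possible because all residues on the left are negative. Then $\|a^{(h)}\|^2=h/2$, and $\diag(-1,\dots,-h)+a^{(h)}a^{(h)T}$ has the eigenvalues $\frac12-j$, $1\le j\le h$. Put
\[
D^{(h)}=\diag(-1,\dots,-h)\oplus\Xi,\qquad v^{(h)}=\begin{pmatrix}a^{(h)}\\ u/(8\sqrt r)\end{pmatrix}.
\]
Replacing the lower part of $v^{(h)}$ by zero changes $v^{(h)}v^{(h)T}$ by at most $\sqrt2/8+1/64<1/5$ in norm. By Weyl's inequality, the spectrum of $D^{(h)}+v^{(h)}v^{(h)T}$ lies within $1/5$ of the set
\begin{equation}\label{spec}
\{\tfrac12-j:1\le j\le r\}\cup[0,K].
\end{equation}

Let $h_1=r$, $h_2=\dots=h_r=0$, and $h_i=1$ for $r<i\le\ell$, so that $\sum_ih_i=\ell$. Let $H_0=\bigoplus_iD^{(h_i)}$, and let $Z_0=\bigoplus_iv^{(h_i)}$, a matrix with $\ell$ columns. Let the columns of $U_*$ be the $\ell$ coordinate vectors belonging to the negative entries of $H_0$. For all small $\delta>0$, the matrix $Z=Z_0+\delta U_*$ makes $Z^TU_*=Z_0^TU_*+\delta I$ nonsingular. Define
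\[
H=H_0+ZZ^T,\qquad G=-ZZ^TU_* .
\]

\emph{Regularity.} The matrix $G$ has full column rank and $\Ran(G)=\Ran(Z)$. The negative entries of $H_0$ are at most $-1$, so for $U\in\St$,
\begin{align*}
f(U)-f(U_*)&=\tr(U^TH_0U)-\tr(U_*^TH_0U_*)+\|Z^T(U-U_*)\|_\F^2\\
&\ge\|(I-UU^T)U_*\|_\F^2+\|Z^T(U-U_*)\|_\F^2 .
\end{align*}
The right-hand side vanishes only if $U=U_*O$ with $Z^TU_*(O-I)=0$, that is, only if $U=U_*$. For $U=U_j$ it is at least $\eta_j^2$.

Since $HU_*+G=H_0U_*$, the eigenvalues of $\Lambda_*$ belong to $\{1,\dots,r\}$. By \eqref{spec}, for small $\delta$ all eigenvalues of $\Hs$ have modulus between $1/4$ and $K+r+1\le2K$. So $\varkappa_*\le\varkappa$ and $\|\Hs\|\le\varkappa$, and the instance is $\varkappa$-regular.

\emph{Stagnation.} Since $\Ran(H-H_0)=\Ran(Z)$, we have $\K_k=\Ran([Z,H_0Z,\dots,H_0^{k-1}Z])$. At $\delta=0$ this matrix has full column rank, because each $D^{(h_i)}$ has more than $k$ entries, all distinct, and $v^{(h_i)}$ has no zero entry. Its range thus has dimension $k\ell$ and depends continuously on $\delta$ near $0$. It suffices to find a unit vector $y\in\Ran(U_*)$ at distance greater than $1/6$ from this range when $\delta=0$.

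Define $g\in\R^r$ by $g_j=(-1)^{j-1}\binom{r-1}{j-1}/a^{(r)}_j$. Then $\|g\|\,\|a^{(r)}\|\ge2^{r-1}\ge r$, so $\|g\|\ge\sqrt{2r}$. Let $y$ be $g/\|g\|$ padded with zeros. In the first direct summand, a vector $w$ of the range has the component $q(D^{(r)})v^{(r)}$ with $\deg q<k$. The lower part of this component is $w'=q(\Xi)u/(8\sqrt r)$. By \eqref{fd}, the number $\zeta=y^Tw=\mathcal Dq/\|g\|$ satisfies $|\zeta|\le\sqrt{32}\,\|w'\|$. Hence
\[
\|y-w\|^2\ge(1-\zeta)^2+\frac{\zeta^2}{32}\ge\frac1{33}>\frac1{36}.\qedhere
\]
\end{proof}

\subsection{The worst-case number of steps}
Let $N(\varkappa,\ell,\varepsilon)$ be the least $k$ such that $\eta_k\le\varepsilon$ for every instance of \eqref{qmpo} with $\ell$ columns and every global minimizer with $\varkappa_*\le\varkappa$.

\begin{corollary}\label{cor:sharp}
For $\ell\ge2$, $\varkappa\ge1024$ and $0<\varepsilon<1/6$,
\[
c\Big(\sqrt{\varkappa\min\{\ell,\varkappa\}}+\sqrt\varkappa\log\frac1\varepsilon\Big)\le N(\varkappa,\ell,\varepsilon)\le C\Big(\Delta(\varkappa,\ell)+\sqrt\varkappa\log\frac1\varepsilon\Big).
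\]
In particular, $\sup_\ell N(\varkappa,\ell,\varepsilon)$ equals $\varkappa+\sqrt\varkappa\log(1/\varepsilon)$ up to absolute constant factors.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:delay} and~\ref{thm:factor} bound $N$ below by a constant multiple of each term on the left, and hence of their sum. As functions of $\kappa$, $\Delta(\kappa,\ell)$ is increasing and $\Delta(\kappa,\ell)/\kappa$ is nonincreasing. So \eqref{cmp} gives $\Delta(\kappa,\ell)\le2\Delta(\varkappa,\ell)$, and the upper bound follows from Theorem~\ref{thm:main}(i).
\end{proof}

\section{Concluding remarks}\label{sec:end}
Indefiniteness of $\Hs$ costs the block Lanczos method only an additive delay. In terms of $\varkappa_*$ and $\varepsilon$, the worst-case number of steps is of order $\varkappa_*+\sqrt{\varkappa_*}\log(1/\varepsilon)$, and the worst-case convergence factor is that of CG. Singularity of $\Hs$ is harmless as long as the Hautus condition \eqref{asp} holds.

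The two bounds in Corollary~\ref{cor:sharp} agree up to constants when $\ell$ is at least of order $\varkappa$. By \eqref{step1} and \eqref{step2}, the lower bound is also of the right order when $\log(1/\varepsilon)\ge\ell$. In the remaining range, a factor of at most $\sqrt{\log(e\varkappa/\ell)}$ separates the additive terms, and we have not determined whether it is needed. Our bounds count Lanczos steps in exact arithmetic. They do not address restarting or the cost of solving \eqref{uk} globally.

\end{document}
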